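# Exponential Error Bounds for Classical-Quantum Information Bottleneck Source Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

A helper observes a memoryless classical sequence and describes it at a rate $R>0$. From this description, a receiver forms a density operator as a soft estimate of a correlated quantum system, and is charged the logarithmic loss. For finite alphabets and finite dimensions, we give single-letter formulas for both exponents of the excess-distortion probability. The strong converse exponent is determined at every distortion level. The error exponent is determined at every level except the at most countably many at which its formula jumps. Both exponents are attained by product estimates, which answers a question that Wu and Joudeh raised for classical sources.

The classical converse changes the source measure, and the formula it suggests is false for noncommuting states. We replace it by an isoperimetric theorem. Among sets of sequences of a given type and exponential size, conditional type classes produce the mixtures that are easiest to approximate by a subspace, up to an arbitrarily small exponent.

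The same formulas give the two exponents of the Hayden–Jozsa–Winter tradeoff between bits and qubits in visible compression of pure states. We also determine the strong converse exponent of rate-limited testing against independence for classical-quantum states.

## I. Introduction

We consider information bottleneck (IB) source coding in which the remote source is quantum. A helper sees $Y^n$, drawn i.i.d. from a pmf $P$ on a finite alphabet. When $Y^n=\mathbf y$, the remote system $X^n$ is in the state $\rho_{\mathbf y}=\rho_{y_1}\otimes\cdots\otimes\rho_{y_n}$, where each $\rho_y$ is a density operator on $\mathbb C^d$. The helper sends one of $e^{nR}$ messages. The receiver announces a density operator $\hat\rho$, and the loss is the outcome of measuring $-\frac1n\log\hat\rho$ on $X^n$.

If the states commute, this is remote source coding under logarithmic loss [1], [2]. In general the relevant distortion-rate function is

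$$
\Delta(R)=\min_{P_{U|Y}:\ I(Y;U)\le R}H(X|U), \tag{1}
$$

where $H(X|U)$ is a conditional von Neumann entropy. This function also governs quantum compression assisted by classical bits [3] and quantum source coding with compressed classical side information [4].

### A. Exponential Error Bounds

Wu and Joudeh [1] found the error exponent and the strong converse exponent of the classical problem. Their converse for the error exponent redraws each $X_i$ from a test channel that depends on the helper's message and on the past. The divergence from this test source to the true one is the exponent.

A quantum source cannot be treated this way. If the $\rho_y$ are pure, then no $\rho_y$ can be changed at finite cost in relative entropy. Errors still occur, because of the small eigenvalues of sums of nonorthogonal states. A converse must therefore control the spectrum of $\sum_{\mathbf y\in\mathcal A}\rho_{\mathbf y}$, for an arbitrary set $\mathcal A$, down to an exponentially small fraction of its trace.

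### B. Connections to Quantum Compression and Hypothesis Testing

Classically, a soft estimate at distortion level $\Delta$ amounts to a list of size $e^{n\Delta}$ [5]. Here it amounts to a subspace of dimension $e^{n\Delta}$, so the problem is one of quantum compression with classical help. Replacing the dimension of the subspace by its weight under the marginal state of $X^n$ leads to testing against independence. Cheng, Datta and Rouzé [4] proved second-order strong converse bounds for such problems. To our knowledge, their exact exponents were not known.

### C. Contributions and Organization

All results assume a finite alphabet, a finite dimension and $R>0$.

1. Theorem 1 gives the error exponent. For each $R$ it is exact outside an at most countable set of levels $\Delta$. If all $\rho_y$ are positive definite, it is exact for every $\Delta<\log d$.
2. Theorem 2 gives the strong converse exponent for every $\Delta\ge0$. In both theorems product estimates suffice, which settles the question in [1, Section II-B].
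3. Corollary 1 transfers these results to quantum compression. Theorem 3 gives the strong converse exponent of testing against independence.
4. Theorem 4 is the isoperimetric theorem behind all three converses.

Section II defines the problem and Section III states the results. Section IV develops the tools, and Sections V–IX contain the proofs. Section X concludes.

### D. Literature Review

For classical sources, the converse exponents of [1] also appear in work on source coding with a helper by Kang and Liu [6] and by Takeuchi and Watanabe [7]. Kang and Liu use the inherently typical subset lemma of Ahlswede, Yang and Zhang [8]. Theorem 4 is a noncommutative counterpart of the isoperimetric bound that follows from that lemma. Our proof keeps their idea of quantizing conditional distributions. It combines it with conditioning on random sets of coordinates, as in [9].

In the quantum setting, Hayashi [10] found both exponents of compression without a helper. Mosonyi and Ogawa [11] found the strong converse exponent of testing without a rate limit, and we use the pinching method employed there. Exponents for compression with uncompressed quantum side information are studied in [12], [13]. None of these problems involves an auxiliary random variable.

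One half of Lemma 1 below is King's inequality [14]. The other half concerns a truncated trace, a quantity familiar from entanglement concentration [15], and is the main new step.

### E. Notation

Logarithms are natural and $|a|^+=\max\{a,0\}$. The type class of $q$ in $\mathcal Y^n$ is $\mathcal T_n(q)$. A *conditional type class* over $\mathcal U$ with joint type $Q$ is the set of all $\mathbf y$ such that $(\mathbf y,\mathbf u)$ has type $Q$, for a fixed $\mathbf u\in\mathcal U^n$ of type $Q_U$. Its size is $e^{n(H_Q(Y|U)-o(1))}$. We use the standard estimates for types, and the type covering lemma, as in [1], [16]. Auxiliary alphabets are finite.

For an operator $B\ge0$, the eigenvalues are $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$, and $\|B\|_\alpha=(\operatorname{Tr}B^\alpha)^{1/\alpha}$, with $\|B\|_\infty=\lambda_1(B)$. We write $\{B\ge t\}$ for a spectral projector and $B\wedge t$ for the function $\min\{\cdot,t\}$ applied to $B$. A *test* is an operator $0\le\Pi\le\mathbb 1$.

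For a pmf $w$, put $\rho_w=\sum_yw(y)\rho_y$. For positive semidefinite operators $\omega_y$ and a set $\mathcal A\subseteq\mathcal Y^n$, put

$$
\Omega_{\mathcal A}=\sum_{\mathbf y\in\mathcal A}\omega_{\mathbf y},\qquad \omega_{\mathbf y}=\omega_{y_1}\otimes\cdots\otimes\omega_{y_n}.
$$

Unless stated otherwise, $\omega_y=\rho_y$.

## II. Problem Setup

We assume without loss of generality that $P(y)>0$ for all $y$. A code consists of an encoder $f:\mathcal Y^n\to\{1,\dots,\lfloor e^{nR}\rfloor\}$ and a density operator $\hat\rho_m$ on $(\mathbb C^d)^{\otimes n}$ for each message $m$. The estimates may be entangled across the $n$ systems. A *product estimate* is a tensor product of $n$ states on $\mathbb C^d$.

### A. Error and Strong Converse Exponents

For $\Delta\ge0$, define

$$
p_{\mathrm c}(n,R,\Delta)=\max_{\text{codes}}\sum_{\mathbf y}P^n(\mathbf y)\operatorname{Tr}\big[\rho_{\mathbf y}\{\hat\rho_{f(\mathbf y)}\ge e^{-n\Delta}\}\big],\qquad p_{\mathrm e}=1-p_{\mathrm c}. \tag{2}
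$$

The error exponent and the strong converse exponent are the limits of $-\frac1n\log p_{\mathrm e}$ and $-\frac1n\log p_{\mathrm c}$, respectively.

The projector in (2) has rank at most $e^{n\Delta}$. Conversely, every nonzero projector $\Pi$ of such rank arises from $\hat\rho=\Pi/\operatorname{Tr}\Pi$. We may thus describe a code by $f$ and projectors $\Pi_m$ of rank at most $e^{n\Delta}$.

### B. Differences from Previous Studies

The direct quantum transcription of the error exponent in [1] is

$$
\min_{Q_Y}\ \max_{Q_{U|Y}:\,I_Q(Y;U)\le R}\ \min_{\{\tau_{yu}\}}\Big\{D(Q_Y\|P)+\sum_{y,u}Q(y,u)D(\tau_{yu}\|\rho_y)\Big\}, \tag{3}
$$

where the test states $\tau_{yu}$ must give $H(X|U)\ge\Delta$. This formula is not the error exponent.

**Example 1.** Let $P$ be uniform on the two pure states $\psi_\pm=\cos\theta\,|0\rangle\pm\sin\theta\,|1\rangle$, where $0<\theta<\pi/4$. Suppose that $H(\rho_P)<\Delta<\log2-R$. Finite divergence in (3) forces $\tau_{yu}=\rho_y$, and then $H(X|U)\le H(\rho_P)$. So (3) is infinite. The true exponent is at most $-\log(1-\cos2\theta)$, as shown in Appendix A.

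## III. Main Results and Discussions

For $s\ge-1$, a positive definite operator $\sigma$ on $\mathbb C^d$, and a pmf $q$ on $\mathcal Y$, define

$$
\Lambda^\sigma_s(q)=\inf_{w}\Big\{D(q\|w)+\log\big\|\sigma^{s/2}\rho_w\sigma^{s/2}\big\|_{1/(1+s)}\Big\}. \tag{4}
$$

The infimum is over strictly positive pmfs $w$ on $\mathcal Y$. For a joint pmf $Q=Q_{YU}$, put

$$
\Lambda^\sigma_s(Q)=\sum_uQ_U(u)\Lambda^\sigma_s(Q_{Y|u}).
$$

We omit the superscript when $\sigma=\mathbb 1$. In that case the second term in (4) is $s$ times the Rényi entropy of $\rho_w$ of order $1/(1+s)$.

### A. Error Exponent

Define

$$
E(R,\Delta)=\inf_{Q_Y}\ \sup_{Q_{U|Y}:\,I_Q(Y;U)\le R}\ \sup_{s\ge0}\big\{D(Q_Y\|P)+s\Delta-\Lambda_s(Q)\big\}. \tag{5}
$$

**Theorem 1.** *For $R>0$ and $\Delta\ge0$,*

$$
E(R,\Delta)\le\liminf_{n\to\infty}-\frac1n\log p_{\mathrm e}\le\limsup_{n\to\infty}-\frac1n\log p_{\mathrm e}\le\lim_{\epsilon\downarrow0}E(R,\Delta+\epsilon). \tag{6}
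$$

*The first inequality holds even when only product estimates are allowed. For each $R$, the error exponent equals $E(R,\Delta)$ for all but at most countably many $\Delta$. If every $\rho_y$ is positive definite, it does so for all $\Delta<\log d$. In (5) it suffices to take $|\mathcal U|\le|\mathcal Y|+1$.*

*Proof.* See Sections VI and VII, and Appendix B. ∎

Jump points have to be excluded even classically. If $X=Y$ is uniform on four letters and $R=\Delta=\log2$, then $p_{\mathrm e}=0$ whereas $E(R,\Delta)=0$.

### B. Strong Converse Exponent

Put $J(Q)=D(Q_Y\|P)+|I_Q(Y;U)-R|^+$ and define

$$
F(R,\Delta)=\inf_{Q_{YU}}\ \sup_{-1\le s\le0}\big\{J(Q)+s\Delta-\Lambda_s(Q)\big\}. \tag{7}
$$

**Theorem 2.** *For $R>0$ and $\Delta\ge0$,*

$$
\lim_{n\to\infty}-\frac1n\log p_{\mathrm c}(n,R,\Delta)=F(R,\Delta).
$$

*Product estimates attain this exponent. In (7) it suffices to take $|\mathcal U|\le|\mathcal Y|+2$.*

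*Proof.* See Sections VIII and IX, and Appendix B. ∎

**Proposition 1.** *Let $R>0$. Then $E(R,\Delta)>0$ if and only if $\Delta>\Delta(R)$, and $F(R,\Delta)>0$ if and only if $\Delta<\Delta(R)$.*

*Proof.* See Appendix A. ∎

When the states commute, (5) and (7) are Gallager-type forms of the exponents in [1]. The estimates in our proofs can then be taken diagonal in a common eigenbasis, so product distributions attain both classical exponents.

### C. Connections to Compression and Testing

In the visible compression problem of Hayden, Jozsa and Winter [3], the $\rho_y$ are pure. An encoder who knows $\mathbf y$ sends one of $\lfloor e^{nR}\rfloor$ classical messages and a quantum system of dimension $\lfloor e^{n\Delta}\rfloor$. The decoder applies an arbitrary channel. The fidelity is the average overlap of its output with $\rho_{\mathbf y}$.

**Corollary 1.**

*(a) For pure states, the optimal fidelity of visible compression equals $p_{\mathrm c}(n,R,\Delta)$. Its two exponents are therefore given by Theorems 1 and 2.*

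*(b) For arbitrary states, suppose that $X^n$ is compressed to dimension $\lfloor e^{n\Delta}\rfloor$ and that the helper's message reaches both encoder and decoder. Measure the entanglement infidelity with respect to the state of $X^n$ given the message. Its least average value lies in $[p_{\mathrm e},2p_{\mathrm e}]$, so Theorem 1 applies to it.*

*Proof.* See Appendix A. ∎

In testing against independence, the receiver holds $X^n$ and applies a test $\Pi_m$ that depends on the helper's message. Under the alternative, $X^n$ is in the state $\rho_P^{\otimes n}$ regardless of $Y^n$. We restrict all states to the support of $\rho_P$, so that $\rho_P$ is positive definite. Let $p_{\mathrm t}(n,R,\kappa)$ be the largest value of $\sum_{\mathbf y}P^n(\mathbf y)\operatorname{Tr}\rho_{\mathbf y}\Pi_{f(\mathbf y)}$ subject to

$$
\sum_{\mathbf y}P^n(\mathbf y)\operatorname{Tr}\rho_P^{\otimes n}\Pi_{f(\mathbf y)}\le e^{-n\kappa}. \tag{8}
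$$

**Theorem 3.** *For $R>0$ and $\kappa\ge0$,*

$$
\lim_{n\to\infty}-\frac1n\log p_{\mathrm t}(n,R,\kappa)=\inf_{Q_{YU}}\ \sup_{-1\le s\le0}\big\{(1+s)J(Q)-s\kappa-\Lambda^{\rho_P}_s(Q)\big\}, \tag{9}
$$

*and it suffices to take $|\mathcal U|\le|\mathcal Y|+2$.*

*Proof.* See Sections VIII and IX, and Appendix B. ∎

### D. An Isoperimetric Theorem

For $B\ge0$ and $t>0$, define the truncated trace

$$
N_t(B)=\operatorname{Tr}(B\wedge t)=\min_{\Pi\text{ projector}}\big\{t\operatorname{Tr}\Pi+\operatorname{Tr}B(\mathbb 1-\Pi)\big\}. \tag{10}
$$

As $t$ varies, it records the tradeoff between the dimension of a subspace and the mass of $B$ outside that subspace.

**Theorem 4.** *Given $\mathcal Y$, $d$ and $\epsilon>0$, there are a finite alphabet $\mathcal U$ and an integer $n_0$ with the following property. For $n\ge n_0$ and every nonempty $\mathcal A\subseteq\mathcal T_n(q)$, there are a subset $\mathcal A'\subseteq\mathcal A$ and a conditional type class $\mathcal T\subseteq\mathcal T_n(q)$ over $\mathcal U$ such that*

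$$
e^{-n\epsilon}|\mathcal A|\le|\mathcal A'|\le|\mathcal T|\le e^{n\epsilon}|\mathcal A'|. \tag{11}
$$

*Moreover, for every family of positive semidefinite operators $\omega_y$ on $\mathbb C^d$,*

$$
N_t(\Omega_{\mathcal A})\ge e^{-n\epsilon}N_t(\Omega_{\mathcal T})\qquad\text{for all }t>0, \tag{12}
$$

$$
\|\Omega_{\mathcal A'}\|_\alpha\le\|\Omega_{\mathcal T}\|_\alpha\qquad\text{for all }\alpha\in[1,\infty]. \tag{13}
$$

*Proof.* See Section V. ∎

It matters that (12) holds at each threshold $t$. A lower bound on the Rényi entropies of $\Omega_{\mathcal A}$ would control only the convex envelope of its tail exponent, and not the tail at the prescribed level $\Delta$.

**Remark 1.** The dimension $\operatorname{Tr}\Pi$ in (10) cannot be replaced by a general weight $\operatorname{Tr}\sigma^{\otimes n}\Pi$. Appendix A gives a qubit example in which a code with large minimum distance beats every conditional type class of comparable size by an exponential factor. We do not determine the error exponent of testing against independence.

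## IV. Preliminaries

### A. Spectral Inequalities

Comparing diagonal entries in an eigenbasis of $B$ gives

$$
N_t(B)=\max\{\operatorname{Tr}C:\ 0\le C\le B,\ C\le t\mathbb 1\}. \tag{14}
$$

So $N_t$ is monotone in $B$. Also $N_t(Z^*Z)=N_t(ZZ^*)$, and $N_t(B)\ge r\min\{\lambda_r(B),t\}$ for every $r$.

We use two standard inequalities for $A,B\ge0$ [17]:

- Rotfel'd: $\operatorname{Tr}(A+B)^\alpha\le\operatorname{Tr}A^\alpha+\operatorname{Tr}B^\alpha$ for $0<\alpha\le1$.
- Lieb–Thirring: $\operatorname{Tr}(A^{1/2}BA^{1/2})^\alpha\le\operatorname{Tr}A^\alpha B^\alpha$ for $\alpha\ge1$.

For a test $\Pi$, an operator $S>0$ and $-1\le s<0$, the latter gives $\|S^{-s/2}\Pi S^{-s/2}\|_{-1/s}\le(\operatorname{Tr}S\Pi)^{-s}$. Hölder's inequality then yields

$$
\operatorname{Tr}B\Pi\le\|S^{s/2}BS^{s/2}\|_{1/(1+s)}\,(\operatorname{Tr}S\Pi)^{-s},\qquad -1\le s\le0. \tag{15}
$$

Finally, nonnegative numbers $x_1,\dots,x_D$ satisfy

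$$
\sum_{r=1}^Dx_r\le(1+\log D)\max_r\,rx_r. \tag{16}
$$

### B. A Chain Rule for the Truncated Trace

**Lemma 1.** *Let $\mathcal T$ be a conditional type class. For $\mathbf y\in\mathcal T$, let $B_{\mathbf y}\ge0$ be arbitrary operators on a common finite-dimensional space, and put $B=\sum_{\mathbf y\in\mathcal T}\omega_{\mathbf y}\otimes B_{\mathbf y}$. For $t,t'>0$ and $\alpha\in[1,\infty]$,*

$$
N_{tt'}(B)\ge\frac{N_t(\Omega_{\mathcal T})}{|\mathcal T|}\sum_{\mathbf y\in\mathcal T}N_{t'}(B_{\mathbf y}), \tag{17}
$$

$$
\|B\|_\alpha\le\|\Omega_{\mathcal T}\|_\alpha\max_{\mathbf y}\|B_{\mathbf y}\|_\alpha. \tag{18}
$$

*Proof.* Let $K=\sum_{\mathbf y\in\mathcal T}|\mathbf y\rangle\otimes\omega_{\mathbf y}^{1/2}$, so that $K^*K=\Omega_{\mathcal T}$, and let $G=KK^*$. Given operators $C_{\mathbf y}\ge0$, put

$$
C=\sum_{\mathbf y}|\mathbf y\rangle\langle\mathbf y|\otimes\mathbb 1\otimes C_{\mathbf y},\qquad Z=C^{1/2}(K\otimes\mathbb 1).
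$$

Then

$$
Z^*Z=\sum_{\mathbf y}\omega_{\mathbf y}\otimes C_{\mathbf y},\qquad ZZ^*=C^{1/2}(G\otimes\mathbb 1)C^{1/2}.
$$

To prove (17), take $C_{\mathbf y}=B_{\mathbf y}\wedge t'$ and $G'=G\wedge t$. The operator $C^{1/2}(G'\otimes\mathbb 1)C^{1/2}$ lies below both $ZZ^*$ and $tt'\mathbb 1$. Since $Z^*Z\le B$, (14) gives

$$
N_{tt'}(B)\ge N_{tt'}(ZZ^*)\ge\sum_{\mathbf y}\operatorname{Tr}G'_{\mathbf y\mathbf y}\;N_{t'}(B_{\mathbf y}),
$$

where the $G'_{\mathbf y\mathbf y}$ are the diagonal blocks of $G'$.

The coordinate permutations that fix the conditioning sequence act transitively on $\mathcal T$. Let them act simultaneously on the labels $|\mathbf y\rangle$ and on the tensor factors. These unitaries commute with $G$, and hence with $G'$. All diagonal blocks of $G'$ therefore have the same trace, namely $N_t(\Omega_{\mathcal T})/|\mathcal T|$. This proves (17).

For (18) we follow [14] and take $C_{\mathbf y}=B_{\mathbf y}$. By the Lieb–Thirring inequality,

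$$
\operatorname{Tr}B^\alpha=\operatorname{Tr}(ZZ^*)^\alpha\le\sum_{\mathbf y}\operatorname{Tr}(G^\alpha)_{\mathbf y\mathbf y}\operatorname{Tr}B_{\mathbf y}^\alpha\le\operatorname{Tr}\Omega_{\mathcal T}^\alpha\,\max_{\mathbf y}\operatorname{Tr}B_{\mathbf y}^\alpha .
$$

The case $\alpha=\infty$ follows by taking a limit. ∎

### C. Spectra of Conditional Type Classes

Let $\mathcal T$ be a conditional type class with joint type $Q$ and conditioning sequence $\mathbf u$. Let $w_u$ be strictly positive pmfs. Expanding the tensor product below and keeping only the terms in $\mathcal T$ shows that

$$
\Omega_{\mathcal T}\le\exp\Big\{nH_Q(Y|U)+n\sum_uQ_U(u)D(Q_{Y|u}\|w_u)\Big\}\bigotimes_{i=1}^n\rho_{w_{u_i}}. \tag{19}
$$

Optimizing over the $w_u$ and writing $S=\sigma^{\otimes n}$, we get

$$
\|S^{s/2}\Omega_{\mathcal T}S^{s/2}\|_{1/(1+s)}\le\exp\{n(H_Q(Y|U)+\Lambda_s^\sigma(Q))\}. \tag{20}
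$$

The next lemma supplies the matching lower bounds.

**Lemma 2.** *Let $n$ range over an infinite set, and let $\mathcal T\subseteq\mathcal Y^n$ be conditional type classes over a fixed alphabet whose joint types converge to $Q$. Fix $\delta\in\mathbb R$ and $\epsilon>0$. The following statements hold for all large $n$.*

*(a) Suppose that $\xi=\sup_{s\ge0}\{s(\delta+\epsilon)-\Lambda_s(Q)\}$ is finite. Then some integer $r\ge e^{n\delta}$ satisfies $r\lambda_r(\Omega_{\mathcal T})\ge|\mathcal T|e^{-n(\xi+\epsilon)}$.*

*(b) Let $\xi=\sup_{-1\le s\le0}\{s\delta-\Lambda_s^\sigma(Q)\}$. Then some test $\Pi$ satisfies $\operatorname{Tr}\sigma^{\otimes n}\Pi\le e^{n\delta}$ and $\operatorname{Tr}\Omega_{\mathcal T}\Pi\ge|\mathcal T|e^{-n(\xi+\epsilon)}$.*

*(c) If $\sigma=\mathbb 1$ and $\delta\ge0$, the test in (b) can be taken to be $\{\hat\rho\ge e^{-n\delta}\}$ for a product estimate $\hat\rho$.*

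*Proof.* Put $\alpha=1/(1+s)$, and take $\sigma=\mathbb 1$ in (a). Fix a segment length $k$ and write $\Omega_q=\Omega_{\mathcal T_k(q)}$. For every strictly positive pmf $w$,

$$
\rho_w^{\otimes k}=\sum_qe^{k\langle q,\log w\rangle}\Omega_q, \tag{21}
$$

and the sum has at most $(k+1)^{|\mathcal Y|}$ terms.

*Step 1: Segments.* In each case we construct a finite set $\mathcal S$ of triples $(q,a,b)$ such that

$$
\max_{\mathcal S}\{b+sa+\langle q,\log w\rangle\}\ge\log\|\sigma^{s/2}\rho_w\sigma^{s/2}\|_\alpha-(1+|s|^+)\epsilon_k \tag{22}
$$

for all $w$ and all $s$ in the relevant range. Here $\epsilon_k=O(k^{-1}\log k)$ does not depend on $w$ or $s$.

For (a), take all $k$-types $q$ and all $1\le r\le\operatorname{rank}\Omega_q$, with $e^{ka}=r$ and $e^{kb}=r\lambda_r(\Omega_q)$. By (21), Rotfel'd's inequality and (16),

$$
(\operatorname{Tr}\rho_w^\alpha)^k\le(k+1)^{|\mathcal Y|}(1+k\log d)\max_{q,r}\ r\big(e^{k\langle q,\log w\rangle}\lambda_r(\Omega_q)\big)^\alpha .
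$$

Raising this to the power $1+s$ gives (22).

For (b) and (c), we first specify a family of projectors $\Pi$ on $k$ systems, each with a cost $a$, such that for all $w$ and $s$ some member satisfies

$$
e^{ksa}\operatorname{Tr}\rho_w^{\otimes k}\Pi\ge\|\sigma^{s/2}\rho_w\sigma^{s/2}\|_\alpha^k/\operatorname{poly}(k). \tag{23}
$$

For (b), take all nonzero projectors contained in an eigenspace of $\sigma^{\otimes k}$, with $e^{ka}=\operatorname{Tr}\sigma^{\otimes k}\Pi$. Let $\mu_1,\dots,\mu_\nu$ be the distinct eigenvalues of $\sigma^{\otimes k}$, so that $\nu\le(k+1)^d$. Let $A_j$ be the compression of $\rho_w^{\otimes k}$ to the $j$th eigenspace. The pinching inequality $\rho_w^{\otimes k}\le\nu\sum_jA_j$ and (16) give

$$
\|\sigma^{s/2}\rho_w\sigma^{s/2}\|_\alpha^k\le\nu^2(1+k\log d)\max_{j,r}\ (r\mu_j)^s\,r\lambda_r(A_j).
$$

For the maximizing pair, the projector onto the top $r$ eigenvectors of $A_j$ satisfies (23).

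For (c), take any orthonormal basis of $\mathbb C^d$ and any $k$-type $p$ on it. Let $\Pi_p$ project onto the product basis vectors of type $p$, and put $a=H(p)$. In an eigenbasis of $\rho_w$, the estimates for type classes give

$$
\|\rho_w\|_\alpha^k\le(k+1)^{2d}\max_p\ e^{ksH(p)}\operatorname{Tr}\rho_w^{\otimes k}\Pi_p,
$$

which is (23).

In both families the cost takes finitely many values, and the projectors of a given cost form a compact set. For each pair $(q,a)$, keep one projector that maximizes $e^{kb}=\operatorname{Tr}\Omega_q\Pi$, and discard the pair if the maximum is zero. Then (21) and (23) imply (22).

*Step 2: Mixing segments.* Choose $k$ so that $\epsilon_k\le\epsilon/2$. For each $u$, let $\pi_u$ be a pmf on $\mathcal S$, with mean triple $(\bar q_u,\bar a_u,\bar b_u)$. Let $\bar a$ and $\bar b$ be the averages of $\bar a_u$ and $\bar b_u$ under $Q_U$. Put $\delta'=\delta+\epsilon/2$ in (a), and $\delta'=\delta$ otherwise. Consider

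$$
\bar b+s(\bar a-\delta')+\sum_uQ_U(u)\langle\bar q_u-Q_{Y|u},\,z_u\rangle,\qquad z_u\in\mathbb R^{\mathcal Y}. \tag{24}
$$

Adding a constant to $z_u$ has no effect, so we may write $z_u=\log w_u$. By (22) and (4), for every $(s,z)$ the maximum of (24) over $\pi$ is at least $H_Q(Y|U)-\xi-\epsilon/2$.

The expression (24) is affine in $\pi$, which ranges over a compact convex set, and affine in $(s,z)$. By the minimax theorem, a single $\pi$ meets this bound for all $(s,z)$. Since $z_u$ is unrestricted, this forces $\bar q_u=Q_{Y|u}$ whenever $Q_U(u)>0$. Minimizing over $s$ then gives

$$
\bar a\ge\delta+\epsilon/2\quad\text{and}\quad\bar b\ge H_Q(Y|U)-\xi-\epsilon/2\qquad\text{in (a)}, \tag{25}
$$

$$
\bar b-|\bar a-\delta|^+\ge H_Q(Y|U)-\xi-\epsilon/2\qquad\text{in (b) and (c)}. \tag{26}
$$

*Step 3: Embedding in $\mathcal T$.* Let $Q^{(n)}$ be the joint type of $\mathcal T$. Choose $n'=n-o(n)$ with $n'Q\le nQ^{(n)}$ entrywise. Among the positions with conditioning letter $u$, assign $\lfloor n'Q_U(u)\pi_u(j)/k\rfloor$ disjoint segments of length $k$ to each triple $j\in\mathcal S$. Let each segment range over its type class $\mathcal T_k(q)$.

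The segments use each pair $(y,u)$ at most $nQ^{(n)}(y,u)$ times. We can therefore fill the remaining $o(n)$ positions with a fixed string $\mathbf z$ that completes the joint type. The resulting product set lies in $\mathcal T$, so

$$
\Omega_{\mathcal T}\ge\rho_{\mathbf z}\otimes\bigotimes_{\text{segments}}\Omega_q .
$$

The state $\rho_{\mathbf z}$ has a product eigenvector with eigenvalue at least $d^{-o(n)}$.

For (a), let $r$ be the product of the segments' values of $r$. Then $r=e^{n(\bar a+o(1))}$ and $r\lambda_r(\Omega_{\mathcal T})\ge e^{n(\bar b-o(1))}$. Now apply (25).

For (b) and (c), let $\Pi$ be the tensor product of the segments' projectors and the projector onto that eigenvector of $\rho_{\mathbf z}$. Its total cost is $n(\bar a+o(1))$, and $\operatorname{Tr}\Omega_{\mathcal T}\Pi\ge e^{n(\bar b-o(1))}$. In (b), if $\operatorname{Tr}\sigma^{\otimes n}\Pi$ exceeds $e^{n\delta}$, multiply $\Pi$ by the scalar that brings it down to $e^{n\delta}$. Then (26) gives the claim.

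In (c), a segment's projector is a sum of at most $e^{ka}$ rank-one product projectors. Replacing it by the best of these lowers its cost from $ka$ to zero, and lowers its logarithmic mass by at most $ka$. Make such replacements one at a time until the total cost is at most $n\delta$. The logarithmic mass lost is at most $n|\bar a-\delta|^++o(n)$, which (26) allows.

Define $\hat\rho$ as follows. On each untouched segment use $\operatorname{diag}(p)^{\otimes k}$, in that segment's basis. Elsewhere use the chosen pure product states. On the range of the final $\Pi$, this product estimate has the eigenvalue $e^{-(\text{total cost})}\ge e^{-n\delta}$. Hence $\{\hat\rho\ge e^{-n\delta}\}\ge\Pi$. ∎

## V. Proof of Theorem 4

We place a large part of $\mathcal A$ in a tree of bounded depth whose branches are conditional type classes. We then apply Lemma 1 at each level.

Choose an integer $L$ such that $\eta=(1+\log|\mathcal Y|)/L$ is at most $\epsilon/3$. Let $Y^n$ be uniform on $\mathcal A$.

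### A. Splitting the Coordinates

Give each coordinate an independent uniform label in $\{1,\dots,L\}$. Let $I_\ell$ be the set of coordinates with label $\ell$, and let $I_{<\ell}$ be the set of those with smaller labels. Put

$$
h_\ell=\frac1L\sum_{i=1}^n\mathbb E\,H\big(Y_i\,\big|\,Y_{I_{<\ell}\setminus\{i\}}\big),
$$

where the expectation is over the labels. The set $I_{<\ell}\setminus\{i\}$ is independent of the label of $i$. Therefore

$$
\mathbb E\sum_{i\in I_\ell}H(Y_i|Y_{I_{<\ell}})=h_\ell
$$

and

$$
\mathbb E\,H(Y_{I_\ell}|Y_{I_{<\ell}})\ge\mathbb E\sum_{i\in I_\ell}H\big(Y_i\,\big|\,Y_{I_{<\ell+1}\setminus\{i\}}\big)=h_{\ell+1}.
$$

By the chain rule, $\sum_{\ell=1}^Lh_\ell\le h_1+\log|\mathcal A|$. We can thus fix a labeling for which

$$
\sum_{\ell=1}^L\sum_{i\in I_\ell}H(Y_i|Y_{I_{<\ell}})\le\log|\mathcal A|+\frac nL\log|\mathcal Y|. \tag{27}
$$

We call the sets $I_\ell$ blocks, and ignore empty ones.

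### B. Constructing the Tree

By compactness, there is a finite set $\mathcal V$ of strictly positive pmfs such that every pmf $p$ on $\mathcal Y$ satisfies $v\ge e^{-1/L}p$ for some $v\in\mathcal V$. For $\mathbf y\in\mathcal A$ and $i\in I_\ell$, let $v_{i,\mathbf y}$ be such a point, chosen by a fixed rule, for the law of $Y_i$ given $Y_{I_{<\ell}}=y_{I_{<\ell}}$. Put

$$
W(\mathbf y)=-\sum_i\log v_{i,\mathbf y}(y_i)\ge0 .
$$

By (27), $\mathbb EW\le\log|\mathcal A|+n\eta$. Markov's inequality shows that

$$
W(\mathbf y)\le\log|\mathcal A|+2n\eta \tag{28}
$$

holds on a fraction at least $\eta/(\log|\mathcal Y|+2\eta)$ of $\mathcal A$.

Let $\mathcal U=\{1,\dots,L\}\times\mathcal V$, and put $u_i(\mathbf y)=(\ell,v_{i,\mathbf y})$ for $i\in I_\ell$. Among the sequences that satisfy (28), keep those with the most frequent joint type $Q$ of $(\mathbf y,\mathbf u(\mathbf y))$. They form a set $\mathcal A'$ with $|\mathcal A'|\ge|\mathcal A|/\operatorname{poly}(n)$.

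Fix $\mathbf y_0\in\mathcal A'$. Let $\mathcal T$ be the conditional type class with joint type $Q$ and conditioning sequence $\mathbf u(\mathbf y_0)$. Since $u_i$ records the block, $\mathcal T=\mathcal T^{(1)}\times\cdots\times\mathcal T^{(L)}$, where each factor is a conditional type class. Entropy is at most cross entropy, so

$$
|\mathcal T|\le e^{nH_Q(Y|U)}\le e^{W(\mathbf y_0)}\le e^{2n\eta}|\mathcal A|. \tag{29}
$$

The first $\ell-1$ blocks of $\mathbf y\in\mathcal A'$ determine the $\ell$th block of $\mathbf u(\mathbf y)$. Given those blocks, the $\ell$th block of $\mathbf y$ therefore lies in a fixed coordinate permutation of $\mathcal T^{(\ell)}$. In particular $|\mathcal A'|\le|\mathcal T|$, and (11) follows for large $n$.

### C. Comparing the Spectra

For a prefix $\mathbf z$ consisting of whole blocks, let $B_{\mathbf z}$ be the sum of $\omega_{\mathbf z'}$ over all continuations $\mathbf z'$ with $\mathbf z\mathbf z'\in\mathcal A'$. For a complete sequence this is the scalar $1$ or $0$. For a prefix of $\ell-1$ blocks of an element of $\mathcal A'$,

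$$
B_{\mathbf z}=\sum_{\mathbf y}\omega_{\mathbf y}\otimes B_{\mathbf z\mathbf y},
$$

where $\mathbf y$ ranges over a permuted copy of $\mathcal T^{(\ell)}$. Permuting coordinates does not change the spectrum of $\Omega_{\mathcal T^{(\ell)}}$.

Apply Lemma 1 from the last block to the first. From (18) we get

$$
\|\Omega_{\mathcal A'}\|_\alpha\le\prod_\ell\|\Omega_{\mathcal T^{(\ell)}}\|_\alpha=\|\Omega_{\mathcal T}\|_\alpha,
$$

which is (13). From (17), starting with $N_1(1)=1$, we get

$$
N_{t_1\cdots t_L}(\Omega_{\mathcal A'})\ge\frac{|\mathcal A'|}{|\mathcal T|}\prod_\ell N_{t_\ell}(\Omega_{\mathcal T^{(\ell)}})\qquad\text{for all }t_1,\dots,t_L>0. \tag{30}
$$

It remains to split a given threshold $t$ among the blocks. Write $\lambda^{(\ell)}_r=\lambda_r(\Omega_{\mathcal T^{(\ell)}})$. Applying (16) in each index, we find $r_1,\dots,r_L$ with

$$
N_t(\Omega_{\mathcal T})\le(1+n\log d)^L\Big(\prod_\ell r_\ell\Big)\min\Big\{\prod_\ell\lambda^{(\ell)}_{r_\ell},\,t\Big\}.
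$$

If the right side vanishes, (12) is trivial. Otherwise take $t_\ell=c\lambda^{(\ell)}_{r_\ell}$, with $c$ chosen so that $\prod_\ell t_\ell=t$. Then

$$
\prod_\ell N_{t_\ell}(\Omega_{\mathcal T^{(\ell)}})\ge\prod_\ell\Big(r_\ell\lambda^{(\ell)}_{r_\ell}\min\{1,c\}\Big)\ge\frac{N_t(\Omega_{\mathcal T})}{(1+n\log d)^L}.
$$

By (29), $|\mathcal A'|/|\mathcal T|\ge e^{-2n\eta}/\operatorname{poly}(n)$. Together with (30) and $\Omega_{\mathcal A}\ge\Omega_{\mathcal A'}$, this proves (12) for large $n$. All polynomial factors depend only on $\mathcal Y$, $d$ and $\epsilon$. ∎

## VI. Achievability Proof of Theorem 1

### A. Coding Scheme

Fix a real number $E'<E(R,\Delta)$. For each pmf $Q_Y$, there are a test channel $Q_{U|Y}$, a number $s\ge0$ and strictly positive pmfs $w_u$ such that $I_Q(Y;U)<R$ and

$$
D(Q_Y\|P)+s\Delta-\sum_uQ_U(u)\Big[D(Q_{Y|u}\|w_u)+\log\|\rho_{w_u}\|_{1/(1+s)}\Big]>E'. \tag{31}
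$$

The rate inequality can be made strict by erasing $U$ with a small probability, since $R>0$.

For fixed $s$ and $w_u$, both inequalities persist in a neighborhood of $Q_{YU}$. Cover the simplex of pmfs $Q_Y$ by finitely many of the corresponding neighborhoods. We obtain $\eta>0$ such that, for large $n$, every type $Q_Y$ extends to a joint type that satisfies $I_Q(Y;U)\le R-\eta$ and (31). The parameters come from a finite list.

By the type covering lemma, $\mathcal T_n(Q_Y)$ is covered by $e^{n(I_Q(Y;U)+o(1))}$ conditional type classes with joint type $Q$. The helper names the type and one class that contains $\mathbf y$. For large $n$ this takes at most $e^{nR}$ messages.

If the named class has conditioning sequence $\mathbf u$, the receiver outputs the product estimate

$$
\hat\rho=\bigotimes_{i=1}^n\frac{\rho_{w_{u_i}}^{\alpha}}{\operatorname{Tr}\rho_{w_{u_i}}^{\alpha}},\qquad\alpha=\frac1{1+s}.
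$$

### B. Exponent Analysis

We have

$$
\bigotimes_i\rho_{w_{u_i}}=\Big(\prod_i\|\rho_{w_{u_i}}\|_\alpha\Big)\hat\rho^{1+s},\qquad\operatorname{Tr}\hat\rho^{1+s}\{\hat\rho<e^{-n\Delta}\}\le e^{-ns\Delta}.
$$

Use these relations in (19). Multiply by the number of classes and by the probability $e^{-n(H(Q_Y)+D(Q_Y\|P))}$ of a single sequence. By (31), the type $Q_Y$ contributes at most $e^{-n(E'-o(1))}$ to the excess-distortion probability. There are polynomially many types, and $E'$ was arbitrary. This proves the first inequality in (6).

## VII. Converse Proof of Theorem 1

Fix $0<\epsilon<R$. We may assume that $E(R,\Delta+4\epsilon)$ is finite. Choose $Q_Y$ within $\epsilon$ of the infimum that defines it, and choose types $q_n\to Q_Y$.

### A. Selecting a Cell

Take an optimal code and merge its messages into groups of $\lceil e^{n\epsilon}\rceil$. Give each group the projector onto the span of its members' subspaces. The error probability does not increase. There are now at most $2e^{n(R-\epsilon)}$ messages, and each rank is at most $2e^{n(\Delta+\epsilon)}$.

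The encoder partitions $\mathcal T_n(q_n)$ into cells. The cells of size at least $\frac14e^{-n(R-\epsilon)}|\mathcal T_n(q_n)|$ cover at least half of it. Among them, let $\mathcal A$ be one with the smallest average error, and let $\Pi$ be its projector. Then

$$
p_{\mathrm e}\ge\frac12\,P^n(\mathcal T_n(q_n))\,\frac{\operatorname{Tr}\Omega_{\mathcal A}(\mathbb 1-\Pi)}{|\mathcal A|}. \tag{32}
$$

### B. Sphere Packing Bound

Apply Theorem 4 to $\mathcal A$ to obtain $\mathcal T$. Pass to a subsequence that attains the limit superior in (6) and along which the joint types of $\mathcal T$ converge to some $Q$. Its $Y$-marginal is $Q_Y$.

By (11), $H_Q(Y|U)\ge H(Q_Y)-R$, that is, $I_Q(Y;U)\le R$. The choice of $Q_Y$ therefore gives

$$
\xi:=\sup_{s\ge0}\{s(\Delta+4\epsilon)-\Lambda_s(Q)\}\le E(R,\Delta+4\epsilon)+\epsilon-D(Q_Y\|P).
$$

Lemma 2(a), with $\delta=\Delta+3\epsilon$, provides $r\ge e^{n(\Delta+3\epsilon)}$ such that $t=\lambda_r(\Omega_{\mathcal T})$ satisfies $rt\ge|\mathcal T|e^{-n(\xi+\epsilon)}$. By (10)–(12), for large $n$,

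$$
\begin{aligned}
\operatorname{Tr}\Omega_{\mathcal A}(\mathbb 1-\Pi)&\ge N_t(\Omega_{\mathcal A})-t\operatorname{Tr}\Pi\\
&\ge t\big(e^{-n\epsilon}r-2e^{n(\Delta+\epsilon)}\big)\\
&\ge\tfrac12e^{-n\epsilon}rt\\
&\ge\tfrac12|\mathcal A|e^{-n(\xi+3\epsilon)}.
\end{aligned}
$$

Substituting in (32) bounds the limit superior by $E(R,\Delta+4\epsilon)+4\epsilon$. Letting $\epsilon\downarrow0$ completes the proof of (6).

### C. Points of Equality

The function $E(R,\cdot)$ is nondecreasing, so it has at most countably many jumps.

Suppose now that $\rho_y\ge\mu\mathbb 1$ for all $y$, with $\mu>0$. Then $\Lambda_s(Q)\ge s\log d+\log(d\mu)$. For each $Q_Y$, the supremum of $s\Delta-\Lambda_s(Q)$ over admissible test channels and $s\ge0$ is convex and nondecreasing in $\Delta$. For $\Delta\le\log d$ it lies in $[0,-\log(d\mu)]$. Hence, if $\Delta+\epsilon\le\log d$,

$$
E(R,\Delta+\epsilon)\le E(R,\Delta)+\epsilon\,\frac{-\log(d\mu)}{\log d-\Delta}.
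$$

The two ends of (6) therefore agree for every $\Delta<\log d$. ∎

## VIII. Achievability Proofs of Theorems 2 and 3

### A. Coding Scheme

Fix $Q_{YU}$ and $\epsilon>0$. Choose conditional type classes $\mathcal T\subseteq\mathcal T_n(q_n)$ whose joint types converge to $Q$.

- For Theorem 2, let $\Pi$ be given by Lemma 2(c) with $\delta=\Delta$.
- For Theorem 3, let $\Pi$ be given by Lemma 2(b) with $\sigma=\rho_P$ and $\delta=J(Q)-\kappa-\epsilon$.

Put $\gamma=|\mathcal T|/|\mathcal T_n(q_n)|$ and $M=\lfloor\min\{e^{nR}-1,\,1/\gamma\}\rfloor$. Draw independent uniform permutations $g_1,\dots,g_M$ of the $n$ coordinates. The helper sends the first $m$ for which $\mathbf y\in g_m\mathcal T$. The receiver uses the test, or the estimate, permuted by $g_m$. If no such $m$ exists, the helper sends one extra message, for which the receiver uses the zero test or an arbitrary product estimate.

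### B. Exponent Analysis

Given $g_m$, a sequence in $g_m\mathcal T$ avoids all earlier sets with probability $(1-\gamma)^{m-1}\ge1/e$. Also,

$$
M\gamma\,P^n(\mathcal T_n(q_n))=e^{-n(J(Q)+o(1))}.
$$

Some choice of the permutations therefore has success probability at least

$$
e^{-n(J(Q)+o(1))}\,\frac{\operatorname{Tr}\Omega_{\mathcal T}\Pi}{|\mathcal T|}\ge\exp\Big\{-n\Big(J(Q)+\sup_{-1\le s\le0}\{s\delta-\Lambda^\sigma_s(Q)\}+\epsilon+o(1)\Big)\Big\}.
$$

In the testing problem, the left side of (8) is at most $e^{n(\delta-J(Q)+o(1))}$ for every choice of permutations. This is at most $e^{-n\kappa}$ for large $n$. Letting $\epsilon\downarrow0$ and optimizing over $Q$ shows that (7) and (9) are achievable.

## IX. Converse Proofs of Theorems 2 and 3

Take $\sigma=\mathbb 1$ for Theorem 2 and $\sigma=\rho_P$ for Theorem 3. Fix $\epsilon>0$ and a code with success probability $p>0$.

### A. Selecting a Cell

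Choose the type $q$ that contributes most to $p$. Sort the values $\operatorname{Tr}\rho_{\mathbf y}\Pi_{f(\mathbf y)}$ over $\mathcal T_n(q)$ in decreasing order and apply (16). This gives a set $\mathcal G\subseteq\mathcal T_n(q)$ and a number $c>0$ such that

$$
\operatorname{Tr}\rho_{\mathbf y}\Pi_{f(\mathbf y)}\ge c\ \text{ on }\mathcal G,\qquad p\le\operatorname{poly}(n)\,c\,P^n(\mathcal G). \tag{33}
$$

Put $\beta=e^{n\Delta}$ for Theorem 2, and $\beta=2e^{-n\kappa}/P^n(\mathcal G)$ for Theorem 3. At least half of $\mathcal G$ is mapped to messages with $\operatorname{Tr}\sigma^{\otimes n}\Pi_m\le\beta$. In the first case this is the rank constraint. In the second it follows from (8) and Markov's inequality. One such message has a cell $\mathcal A\subseteq\mathcal G$ with $|\mathcal A|\ge\frac12e^{-nR}|\mathcal G|$.

### B. Main Proof

Apply Theorem 4 to $\mathcal A$, and let $Q$ be the joint type of $\mathcal T$. We have $|\mathcal G|\le2e^{n(R+\epsilon)}|\mathcal T|$ and $\mathcal G\subseteq\mathcal T_n(q)$. Together these give

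$$
P^n(\mathcal G)\le2e^{-n(J(Q)-\epsilon)}. \tag{34}
$$

Let $-1\le s\le0$. Use (15), then (13) with $\omega_y=\sigma^{s/2}\rho_y\sigma^{s/2}$, and then (20), to get

$$
c\,|\mathcal A'|\le\sum_{\mathbf y\in\mathcal A'}\operatorname{Tr}\rho_{\mathbf y}\Pi_m\le\beta^{-s}\exp\{n(H_Q(Y|U)+\Lambda_s^\sigma(Q))\}.
$$

By (11), $|\mathcal A'|\ge e^{n(H_Q(Y|U)-\epsilon-o(1))}$. Thus (33) yields

$$
p\le P^n(\mathcal G)\,\beta^{-s}\,e^{n(\Lambda_s^\sigma(Q)+\epsilon+o(1))}.
$$

Insert the value of $\beta$ and use (34), noting that $1+s\ge0$. Uniformly in $s$, we obtain

$$
-\frac1n\log p+2\epsilon+o(1)\ge
\begin{cases}
J(Q)+s\Delta-\Lambda_s(Q)&\text{for Theorem 2},\\[2pt]
(1+s)J(Q)-s\kappa-\Lambda_s^{\rho_P}(Q)&\text{for Theorem 3}.
\end{cases}
$$

The joint type $Q$ does not depend on $s$. Take the supremum over $s$, bound the result below by its infimum over $Q$, and let $n\to\infty$ and then $\epsilon\downarrow0$. Both converses follow. ∎

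## X. Concluding Remarks

For a helper with a classical observation, type covering and product estimates attain both exponents of a quantum remote source, apart from the jump points noted in Theorem 1. The converse rests on the chain rule (17), which compares spectra directly and needs no test source.

Two quantum problems remain open. One is the error exponent when the helper's own system is quantum, so that types are unavailable. The other is the error exponent of testing against independence, for which Remark 1 suggests that binning may be needed.

The extension to several helpers proposed in [1] meets an obstacle even classically. Take two conditionally independent helpers with $M_1$ and $M_2$ messages, a uniform source, and $\Delta=0$. The receiver chooses one source sequence for each pair of messages. Read this map as a channel encoder, and the helpers as decoders. Then $p_{\mathrm c}$ equals $M_1M_2|\mathcal X|^{-n}$ times the optimal average success probability over the broadcast channel $P_{Y_1Y_2|X}$. A two-helper formula valid for all $\Delta\ge0$ would thus contain the strong converse exponent of the general two-receiver broadcast channel.

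## Appendix A: Proofs of the Proposition, Corollary and Examples

### A. Proof of Proposition 1

The Gibbs variational principle gives

$$
\log\|\rho\|_{1/(1+s)}=\max_\tau\{sH(\tau)-D(\tau\|\rho)\}.
$$

Take $\tau=\rho_q$ and use $D(\rho_q\|\rho_w)\le D(q\|w)$. For a bound in the other direction, let $w\to q$ in (4). We obtain

$$
sH(\rho_q)\le\Lambda_s(q)\le\log\|\rho_q\|_{1/(1+s)}=sH(\rho_q)+o(|s|), \tag{35}
$$

where the last estimate is uniform in $q$ as $s\to0$.

Take $Q_Y=P$. The lower bound in (35) shows that $E=0$ if $\Delta\le\Delta(R)$. With an optimizer of (1), it shows that $F=0$ if $\Delta\ge\Delta(R)$.

Suppose that $\Delta>\Delta(R)$. Some test channel satisfies $I(Y;U)<R$ and $H(X|U)<\Delta$ at $P$, and hence with a uniform margin near $P$. By the upper bound in (35), a small $s>0$ makes the objective in (5) uniformly positive there. Away from $P$, take $s=0$. Thus $E>0$.

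Suppose that $\Delta<\Delta(R)$. By the cardinality bound and compactness, there is $\eta>0$ such that $J(Q)\le\eta$ implies $H_Q(X|U)\ge\Delta+\eta$. For such $Q$ take a small fixed $s<0$, and otherwise take $s=0$. Thus $F>0$. ∎

### B. Proof of Corollary 1

Both arguments are standard without a helper; see [10]. We apply them to each message. Put $r=\lfloor e^{n\Delta}\rfloor$.

(a) Write $\rho_{\mathbf y}=|\psi_{\mathbf y}\rangle\langle\psi_{\mathbf y}|$. Sending the normalized vector $\Pi_{f(\mathbf y)}\psi_{\mathbf y}$ attains the fidelity in (2).

Conversely, fidelity is linear in the encoding, so the classical message may be taken to be deterministic. Let $V$ be a Stinespring isometry of the decoder for a message $m$. The fidelity at $\mathbf y$ is at most

$$
\|V^*(\rho_{\mathbf y}\otimes\mathbb 1)V\|_\infty=\operatorname{Tr}\big[VV^*(\rho_{\mathbf y}\otimes\phi_{\mathbf y})\big]
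$$

for some pure state $\phi_{\mathbf y}$. The projector $VV^*$ has rank $r$. So the message contributes at most the sum of the top $r$ eigenvalues of

$$
\sum_{\mathbf y:\,f(\mathbf y)=m}P^n(\mathbf y)\,\rho_{\mathbf y}\otimes\phi_{\mathbf y}.
$$

The spectrum of a separable operator is majorized by that of either marginal [18]. The total fidelity is therefore at most $p_{\mathrm c}$.

(b) Let $\rho$ be the state given the message. The composition of encoder and decoder has Kraus operators $K_j$ of rank at most $r$. Let $\Pi_j$ project onto the range of $K_j$. By the Cauchy–Schwarz inequality, the entanglement fidelity satisfies

$$
\sum_j|\operatorname{Tr}\rho K_j|^2\le\sum_j\operatorname{Tr}(\rho\Pi_j)\operatorname{Tr}(K_j\rho K_j^*)\le\sum_{i\le r}\lambda_i(\rho).
$$

Conversely, any projector $\Pi$ of rank at most $r$ is a Kraus operator of some code. That code has fidelity at least $(\operatorname{Tr}\rho\Pi)^2\ge1-2\operatorname{Tr}\rho(\mathbb 1-\Pi)$. Averaging over the message gives the claim. ∎

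### C. Proof of the Bound in Example 1

The Gram matrix $\Gamma$ of $\psi_\pm$ has least eigenvalue $\mu=1-\cos2\theta$. The state $\rho_w$ has the same spectrum as $\operatorname{diag}(w)^{1/2}\,\Gamma\operatorname{diag}(w)^{1/2}\ge\mu\operatorname{diag}(w)$. By the variational principle, $\Lambda_s(q)\ge sH(q)+\log\mu$.

Take $Q_Y=P$ in (5). Every admissible test channel has $H_Q(Y|U)\ge\log2-R$. Hence $E(R,\Delta')\le-\log\mu$ for all $\Delta'\le\log2-R$, and (6) gives the claim. ∎

### D. The Example for Remark 1

Use the states of Example 1 and $\sigma=\operatorname{diag}(\sin^2\theta,\cos^2\theta)$. Then $a:=\langle\psi_\pm|\sigma|\psi_\pm\rangle<1/2$ and $\det\sigma=a/2$. Define the *weight* of a set $\mathcal A$ as $\operatorname{Tr}\sigma^{\otimes n}\Pi$, where $\Pi$ projects onto the support of $\Omega_{\mathcal A}$. This is the limit of $N_t/t$ as $t\to0$ in the weighted version of (10).

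For even $n$ and a small fixed $h>0$, the Gilbert–Varshamov argument gives a set $\mathcal A$ of $\lceil e^{nh}\rceil$ balanced sequences at mutual distance at least $n/4$. Choose $h$ so that $e^h(\cos2\theta)^{1/4}<1$. For large $n$ the Gram matrix of $\mathcal A$ is then at least $\frac12\mathbb 1$. So $\Pi\le2\Omega_{\mathcal A}$, and the weight of $\mathcal A$ is at most $2|\mathcal A|a^n$.

Now consider a type class of length $k$ with $j\le k/2$ minority letters. Its span contains the tensor product of $j$ singlets and $k-2j$ copies of the majority state. By Schur–Weyl duality, the permutations of this vector span an irreducible module of the symmetric group, of dimension

$$
\binom kj-\binom k{j-1}\ge\frac1{k+1}\binom kj .
$$

By Schur's lemma, the compression of $\sigma^{\otimes k}$ to this module is the scalar $(\det\sigma)^ja^{k-2j}=a^k(2a)^{-j}$.

A conditional type class $\mathcal T$ with minority counts $j_u$ therefore has weight at least

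$$
(n+1)^{-|\mathcal U|}\,|\mathcal T|\,a^n\,(2a)^{-\sum_uj_u}.
$$

If $|\mathcal T|\ge e^{nh/2}$, concavity of the binary entropy gives $\sum_uj_u\ge cn$, where $c>0$ depends only on $h$. For small $\epsilon$, every such class with $|\mathcal T|\ge e^{-n\epsilon}|\mathcal A|$ is thus heavier than $\mathcal A$ by a factor $e^{c'n}$, with $c'>0$ independent of $\epsilon$. ∎

## Appendix B: Proofs of Cardinality Bounds

In both cases we keep the conditional pmfs $Q_{Y|u}$ and change only the weights $Q_U$.

*Theorem 1.* Fix $s$. Preserving $Q_Y$ and $H_Q(Y|U)$ imposes $|\mathcal Y|+1$ linear equations on $Q_U$. The function $\Lambda_s(Q)$ is linear in $Q_U$, so it is minimized at a vertex of the feasible polytope. A vertex has at most $|\mathcal Y|+1$ nonzero entries.

*Theorems 2 and 3.* Fix $Q$. Let $\delta=\Delta$ for Theorem 2 and $\delta=J(Q)-\kappa$ for Theorem 3. The value of $Q$ in (7) or (9) is then $J(Q)+\xi$, with $\xi$ as in Lemma 2(b). Take $\bar a_u$ and $\bar b_u$ from the proof of that lemma.

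By (15) and (21), every triple in $\mathcal S$ satisfies

$$
b+sa+\langle q,\log w\rangle\le\log\|\sigma^{s/2}\rho_w\sigma^{s/2}\|_{1/(1+s)}.
$$

Averaging under $\pi_u$ and optimizing over $w$ gives

$$
\bar b_u+s\bar a_u\le H(Q_{Y|u})+\Lambda^\sigma_s(Q_{Y|u}),\qquad-1\le s\le0. \tag{36}
$$

Now maximize $\bar b$ over the weights while preserving $Q_Y$, $H_Q(Y|U)$ and $\bar a$. An optimal vertex $Q'$ has at most $|\mathcal Y|+2$ nonzero weights, and $J(Q')=J(Q)$. By (36) and (26), for every $s\in[-1,0]$,

$$
s\delta-\Lambda_s^\sigma(Q')\le H_Q(Y|U)-\bar b+|\bar a-\delta|^+\le\xi+\epsilon/2 .
$$

Since $\epsilon$ is arbitrary, the restriction leaves the infima in (7) and (9) unchanged. ∎

## References

[1] H. Wu and H. Joudeh, "Exponential error bounds for information bottleneck source coding problems," arXiv:2510.08364, 2025.

[2] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

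[3] P. Hayden, R. Jozsa, and A. Winter, "Trading quantum for classical resources in quantum data compression," *J. Math. Phys.*, vol. 43, no. 9, 2002.

[4] H.-C. Cheng, N. Datta, and C. Rouzé, "Strong converse bounds in quantum network information theory: distributed hypothesis testing and source coding," arXiv:1905.00873, 2019.

[5] Y. Y. Shkel and S. Verdú, "A single-shot approach to lossy source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[6] W. Kang and N. Liu, "An upper bound on the error exponent in lossless source coding with a helper," in *Proc. IEEE Inf. Theory Workshop*, 2018.

[7] D. Takeuchi and S. Watanabe, "Tight exponential strong converse for source coding problem with encoded side information," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[8] R. Ahlswede, E.-H. Yang, and Z. Zhang, "Identification via compressed data," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

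[9] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[10] M. Hayashi, "Exponents of quantum fixed-length pure-state source coding," *Phys. Rev. A*, vol. 66, 032321, 2002.

[11] M. Mosonyi and T. Ogawa, "Quantum hypothesis testing and the operational interpretation of the quantum Rényi relative entropies," *Commun. Math. Phys.*, vol. 334, 2015.

[12] H.-C. Cheng, E. P. Hanson, N. Datta, and M.-H. Hsieh, "Non-asymptotic classical data compression with quantum side information," arXiv:1803.07505, 2018.

[13] J. M. Renes, "Achievable error exponents of data compression with quantum side information and communication over symmetric classical-quantum channels," arXiv:2207.08899, 2022.

[14] C. King, "Maximal p-norms of entanglement breaking channels," *Quantum Inf. Comput.*, vol. 3, no. 2, 2003.

[15] M. Hayashi, M. Koashi, K. Matsumoto, F. Morikoshi, and A. Winter, "Error exponents for entanglement concentration," *J. Phys. A*, vol. 36, 2003.

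[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[17] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[18] M. A. Nielsen and J. Kempe, "Separable states are more disordered globally than locally," *Phys. Rev. Lett.*, vol. 86, 2001.
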